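# A sharp threshold for the spread of rank loss in nonlocal low-rank denoising of bright tiled MR images

Claude

*Autonomous unpublished manuscript*

**Abstract**

The nonlocal low-rank regularization (NLRR) model of Lu *et al* removes Rician noise by applying a log-det penalty to groups of similar patches, each collected in a bounded search window. We ask whether the restored image at a point is then essentially determined by nearby data. We answer this for images made of a bright periodic background, a low-rank texture with distinct principal variances, and noise below the shrinkage threshold. The patches are disjoint tiles of fixed size, a group consists of all tiles in a large window, and the alternating reweighted minimization (ARM) algorithm is run from the noisy image with constant parameters. In suitable units, ARM keeps a component of a homogeneous texture if its variance $s$ exceeds 4. We find a second, explicit threshold $s_*>4$ that depends only on the relative weight of the fidelity and splitting terms. If $s>s_*$, a local loss of contrast affects the component appreciably only within a bounded number of windows. If $4<s<s_*$, a single spot of a fixed number of windows in width, in which the variance falls below 4, erases the component from the whole image, however large. When this applies to the strongest component, the texture also disappears from every stationary point of the model near the data. The proof reduces ARM, uniformly in time and image size, to spatially coupled scalar recursions.

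Keywords: MR images, Rician noise, nonlocal low-rank regularization, alternating reweighted minimization, locality, threshold saturation

## 1. Introduction

Magnitude images in magnetic resonance (MR) imaging carry Rician noise, and many successful methods for removing it rely on self-similarity. Similar patches are collected by block matching [1] and stacked in a matrix, whose singular values are then shrunk with weights that spare the large ones [2, 3]. Lu *et al* [4] combined a log-det penalty with the Rician likelihood of [5] in their nonlocal low-rank regularization (NLRR) model. Each group has its own matrix variable, tied to the image by a quadratic splitting term. Their alternating reweighted minimization (ARM) algorithm alternates between shrinking the groups and averaging them.

Reweighted shrinkage of a single matrix is well understood. Gu *et al* [3] computed its limit in closed form. Wang *et al* [6] proved linear convergence and oracle bounds for folded-concave weights, leaving grouping and aggregation outside their analysis. For coupled groups, the results of [4, 7] concern convergence to critical points and do not say which components of the image these points retain.

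Since block matching looks only inside a bounded window, one expects distant data to have little effect on the result. Total variation denoising behaves in this way in practice [8]. For graph-structured nonlinear programs, the effect of a small perturbation on a nondegenerate local solution decays exponentially with distance [9]. Neither fact covers a local change of order one in a non-convex model. We therefore ask: *can a change of the data in a bounded region alter the NLRR reconstruction everywhere?*

The answer involves threshold saturation, which was discovered for spatially coupled codes [10]. For one-dimensional scalar recursions, a potential function decides whether a boundary state invades the system [11, 12]. Higher dimensions were studied through a continuum approximation in [13], and Kasai [14] recently proved saturation from a bounded region for codes on the erasure channel. We take the potential criterion from this literature, and the use of localized barriers and sliding from [15, 16]. The main new step is to show that ARM, a matrix iteration that is not order preserving, follows recursions of this type for all time.

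Our results hold for the bright tiled images of section 3, with large windows and constant parameters. The contributions are the following.

- We prove that ARM acts on each principal component of the texture through its own scalar recursion. The error is small uniformly in the number of iterations and the size of the image (proposition 4).
- We determine the locality threshold. With variances measured in units of $\lambda\delta^2/(\mu n)$, in the notation of [4], it is
$$s_*=2+u_*+\frac1{u_*},\qquad\text{where } u_*>1,\quad u_*-\log u_*=1+\log\Big(1+\frac{\delta^2}{\mu}\Big). \tag{1}$$
Components above $s_*$ respond locally to a loss of contrast. Components between 4 and $s_*$ are kept in a homogeneous image, but one sufficiently wide and faint spot starts a wave that removes them everywhere (theorem 8).
- We show that the effect belongs to the model as well as the algorithm. If the strongest component is below $s_*$, such a spot forces all groups to have rank one at every stationary point near the data (theorem 10).

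Section 2 recalls the model and the algorithm, and section 3 describes the images. Section 4 contains the reduction to scalar recursions, which are analysed in section 5. The main theorems are proved in section 6, and section 7 concludes.

## 2. Background

### 2.1. The NLRR model

The observed image is $y=\sqrt{(x^\circ+\mathsf n_1)^2+\mathsf n_2^2}$, where $x^\circ$ is the clean image and $\mathsf n_1,\mathsf n_2$ have independent $N(0,\delta^2)$ entries. Let $R_j(x)\in\mathbb R^{m\times n}$ be the matrix whose columns are the $n$ patches of group $j$, and let $Y_j=R_j(y)$. With parameters independent of $j$, the model [4, equation (9)] minimizes

$$\Phi=\sum_j\Big[\tfrac12\|X_j-R_j(x)\|_F^2+\mu f_j(X_j)+\lambda\sum_{l}\log(\sigma_l(X_j)+\varepsilon)\Big].$$

Here $f_j$ is the Rician negative log-likelihood, with gradient

$$\nabla f_j(X)=\delta^{-2}\big(X-Y_j\circ\psi(X\circ Y_j/\delta^2)\big).$$

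The symbol $\circ$ is the entrywise product, and the Bessel ratio $\psi=I_1/I_0$ acts entrywise. We use the standard bound $0\le1-\psi(t)\le C/t$ for $t>0$.

### 2.2. The ARM algorithm

Put $\beta=\mu/\delta^2$, let $c>1+\beta$ be the step parameter, and define

$$\rho=\frac{\beta}{1+\beta},\qquad \alpha=1-\frac{1+\beta}{c},\qquad \nu=(1-\alpha)\rho .$$

A change of the unit of intensity leaves these numbers unchanged. **We choose the unit so that $\lambda=\beta n$.**

ARM [4, algorithm 1] starts from $x^0=y$ and $X_j^0=Y_j$. Its gradient step is

$$Z_j^k=\alpha X_j^k+(1-\alpha)\big[(1-\rho)R_j(x^k)+\rho\,Y_j\circ\psi(X_j^k\circ Y_j/\delta^2)\big]. \tag{2}$$

Assume $n\ge m$. Let $\tau^k_{p,j}$ and $\zeta^k_{p,j}$, $p=0,\dots,m-1$, be the singular values of $X_j^k/\sqrt n$ and $Z_j^k/\sqrt n$ in decreasing order. The matrix $X_j^{k+1}$ is obtained by multiplying the singular values of $Z_j^k$ by

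$$\theta^k_{p,j}=\Big(1-\frac{\nu}{(\tau^k_{p,j}+\varepsilon/\sqrt n)\,\zeta^k_{p,j}}\Big)_+ . \tag{3}$$

These factors are nonincreasing in $p$, so $\tau^{k+1}_{p,j}=\theta^k_{p,j}\zeta^k_{p,j}$. Finally, each pixel of $x^{k+1}$ is the average of its copies in the matrices $X_j^{k+1}$.

## 3. A tiled image model

### 3.1. Tiles and groups

A $d$-dimensional image is divided into $N^d$ disjoint cubic tiles of $m$ pixels, with periodic boundary conditions. We index tiles by $i\in\mathbb Z^d$ and measure distances between indices in the maximum norm. For odd $L\le N$, group $j$ consists of the $n=L^d$ tiles in the window

$$W_j=\{i:|i-j|\le (L-1)/2\}.$$

For an array $u_{ij}$, $i\in W_j$, possibly depending on only one index, write

$$\langle u\rangle_j=\frac1n\sum_{i\in W_j}u_{ij},\qquad \|u\|_j=\langle|u|^2\rangle_j^{1/2},\qquad \bar u_i=\frac1n\sum_{j\in W_i}u_{ij}.$$

### 3.2. Background, texture and noise

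The following data are fixed throughout:

- the numbers $d,m,\beta,c$, a noise level $0<\delta<2$ and a minimal contrast $0<\chi<1$;
- an orthonormal basis $e_0,\dots,e_{m-1}$ of $\mathbb R^m$, where $e_0$ has positive entries;
- texture variances $a_1>\dots>a_r>0$ with $1\le r\le m-2$, and $a_p=0$ for $p>r$.

Constants in $O(\cdot)$ depend only on these data unless we say otherwise.

Each tile has a contrast $\chi_i\in[\chi,1]$. The *defect* is $D=\{i:\chi_i<1\}$. We say that there is a *spot* of radius $R$ at $i_0$ if $\chi_i=\chi$ whenever $|i-i_0|\le R$. Set

$$C_i=\delta^2\,\mathrm{Id}+\chi_i\sum_{p\le r}a_pe_pe_p^{\mathrm T},\qquad s_p=\delta^2+a_p .$$

Thus $s_p$ is the variance of component $p$ outside the defect.

**Definition 1 (Regular image).** An image with tiles $y_i=Be_0+\xi_i$ is *$\eta$-regular* if the following conditions hold:

(a) $1+\max_i|\xi_i|\le\eta B$;

(b) for every $j$ and every $\varphi:W_j\to[-1,1]$ that changes by at most $1/L$ between adjacent tiles,
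$$|\langle\varphi\,\xi\rangle_j|\le\eta,\qquad\|\langle\varphi\,(\xi\xi^{\mathrm T}-C)\rangle_j\|\le\eta .$$

The definition puts no restriction on $N$. It is satisfied by random textures with Rician noise, and it makes our groups the output of block matching.

**Proposition 2.** *The following statements hold.*

(a) *Let $x_i^\circ=Be_0+\sum_{p\le r}\pm\sqrt{\chi_ia_p}\,e_p$ with independent uniform signs. For each $\eta>0$ there is $c_0>0$ such that $y$ is $\eta$-regular with probability at least $1-c_0^{-1}N^d(e^{-c_0n}+e^{-c_0B^2})$.*

(b) *Suppose that $e_0$ differs from its nontrivial cyclic shifts and that $y$ is $\eta$-regular with $\eta$ small. Among all patches of $y$ in the region covered by $W_j$, the $n$ closest to tile $j$ are the tiles of $W_j$.*

**Proof.** (a) Fix a small $t>0$. By decreasing $c_0$, we may assume that $B$ is large. Outside an event of probability $4mN^de^{-t^2B^2/(2\delta^2)}$, all noise entries have modulus at most $tB$. Then $\xi_i=\xi_i^\circ+O(t|\mathsf n_{2,i}|)$, where the vectors $\xi_i^\circ=x_i^\circ-Be_0+\mathsf n_{1,i}$ are independent, centred and sub-Gaussian, with covariances $C_i$.

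The admissible functions $\varphi$ have a $t$-net in the maximum norm whose size is bounded independently of $L$. Apply Bernstein's inequality to this net and to $\langle|\xi^\circ|^2+|\mathsf n_2|^2\rangle_j$. Both expressions in definition 1(b) are then $O(t)$, except with probability exponentially small in $n$ for each $j$. Also $|\xi_i|=O(1+tB)$. Take $t$ to be a small multiple of $\eta$.

(b) Any two tiles are at distance at most $2\eta B$. Every other patch is within $O(\eta B)$ of a nontrivial cyclic shift of $Be_0$. □

## 4. Reduction of ARM to scalar recursions

### 4.1. The scalar recursion

Define

$$(\mathcal Au)_{ij}=\alpha u_{ij}+(1-\alpha)(1-\rho)\bar u_i .$$

This operator has nonnegative weights of total mass $1-\nu$, and it only mixes entries with the same $i$. Given *strengths* $s_j^k>0$, the *scalar recursion* is

$$w^0=1,\qquad b^k=\mathcal Aw^k+\nu,\qquad w_{ij}^{k+1}=\theta_j^kb_{ij}^k, \tag{4}$$

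$$\theta_j^k=\Big(1-\frac{\nu}{s_j^k\,\|w^k\|_j\|b^k\|_j}\Big)_+, \tag{5}$$

with $\theta_j^k=0$ if $\|w^k\|_j=0$.

We have $0\le w^k\le1$ and $\nu\le b^k\le1$. All variables are nondecreasing functions of the strengths, and a factor $\theta_j^k$ that vanishes stays zero. Information travels at finite speed: $\theta_j^k$ and $w_{ij}^{k+1}$ depend only on strengths within distance $kL$ of $j$.

For $0<a<1$ and $w\in[0,1]$, let

$$F_a(w,s)=\Big(w+a\Big(1-w-\frac1{sw}\Big)\Big)_+,\qquad g(s)=\begin{cases}\frac12\big(1+\sqrt{1-4/s}\big),&s\ge4,\\0,&s<4,\end{cases}$$

with $F_a(0,s)=0$. The function $F_a$ is continuous and nondecreasing in both arguments. Its iterates from $w=1$ decrease to its largest fixed point $g(s)$. For $s<4$ they reach zero in finitely many steps, because $1-w-1/(sw)\le1-2/\sqrt s<0$. With constant strength $s$, the scalar recursion is $w^{k+1}=F_\nu(w^k,s)$.

### 4.2. The bright mode

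Let $P=\mathrm{Id}-e_0e_0^{\mathrm T}$. Operators on $e_0^\perp$ are extended by zero on $e_0$, and their entries refer to the basis $e_1,\dots,e_{m-1}$.

**Lemma 3.** *Let $\eta$ be small. Let $Z$ have columns $Be_0+z_i$, $i\in W_j$, with $\|z\|_j=O(1)$ and $1+\max_i|z_i|=O(\eta B)$. Fix an SVD of $Z/\sqrt n$, with singular values $\zeta_0\ge\dots\ge\zeta_{m-1}$. Then $\zeta_0=B+O(1)$, and there is an orthonormal basis $u_1,\dots,u_{m-1}$ of $e_0^\perp$ with the following properties.*

(a) *With $\tilde z_i=P(z_i-\langle z\rangle_j)$,*
$$S:=\sum_{p\ge1}\zeta_p^2u_pu_p^{\mathrm T}=\langle\tilde z\tilde z^{\mathrm T}\rangle_j+O(\eta).$$

(b) *Multiply the singular values of $Z$ by factors $\theta_p\in[0,1]$ with $\theta_0=1-O(B^{-2})$, and put $M=\sum_{p\ge1}\theta_pu_pu_p^{\mathrm T}$. The resulting matrix has columns*
$$Be_0+(e_0e_0^{\mathrm T}+M)z_i+(P-M)\langle z\rangle_j+O(\eta).$$

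**Proof.** Let $a=Be_0+\langle z\rangle_j$, and let $\hat u_p$ be the left singular vectors. Since $ZZ^{\mathrm T}/n=aa^{\mathrm T}+O(1)$, we have $\zeta_0=B+O(1)$ and, up to sign, $\hat u_0=a/|a|+O(B^{-2})$.

Hence $\hat P=\mathrm{Id}-\hat u_0\hat u_0^{\mathrm T}$ satisfies $\hat Pa=O(1/B)$ and $\hat P=P+O(1/B)$. The columns of $\hat PZ$ are therefore $\tilde z_i+O(\eta)$. Let $u_p$ be the image of $\hat u_p$ under a rotation $\mathrm{Id}+O(1/B)$ that takes $\hat u_0$ to $e_0$. This gives (a).

The matrix in (b) equals
$$Z-(1-\theta_0)\hat u_0\hat u_0^{\mathrm T}Z-\sum_{p\ge1}(1-\theta_p)\hat u_p\hat u_p^{\mathrm T}\hat PZ .$$
Its columns are $Be_0+z_i-(P-M)\tilde z_i+O(\eta)$, as claimed. □

### 4.3. Decoupling of the components

Define $w_p^k$ and $b_p^k$ by (4), using the actual factors $\theta^k_{p,j}$ of (3). The difficulty is to prevent the singular vectors from drifting over an unbounded number of iterations. We do this by bounding each off-diagonal entry by a small multiple of the corresponding diagonal gap.

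**Proposition 4.** *Let $y$ be $\eta$-regular with $\eta$ sufficiently small, and let $n\ge m$ and $0<\varepsilon\le\eta\sqrt n$. Then, uniformly in $k$, $L$, $N$ and $B$, the following statements hold.*

(a) *Column $i$ of $X_j^k$ equals*
$$e_0e_0^{\mathrm T}y_i+\sum_{p\ge1}w^k_{p,ij}\,e_pe_p^{\mathrm T}y_i+O\big(\sqrt\eta\,(1+|\xi_i|)\big).$$

(b) *For each $p\ge1$, equation (5) holds with strengths $s_j^k$ lying within $O(\sqrt\eta)$ of the interval spanned by $\{\delta^2+\chi_ia_p:i\in W_j\}$.*

**Proof.** Put $\phi=\sqrt\eta$. Write the columns of $X_j^k$ and $Z_j^k$ as $Be_0+v_{ij}^k$ and $Be_0+z_{ij}^k$. Let $M_j^k$ be the matrix of lemma 3 for $Z_j^k$. The matrix analogue of (4) is

$$V^0=P,\qquad G^k=\mathcal AV^k+\nu P,\qquad V_{ij}^{k+1}=M_j^kG_{ij}^k .$$

These matrices have norm at most 1. For fixed $j$, they change by at most $2/(\nu L)$ between adjacent tiles $i,i'$. This follows by induction, because $W_i$ and $W_{i'}$ share all but $n/L$ of their elements and $(1-\nu)\frac{2}{\nu L}+\frac2L=\frac{2}{\nu L}$. Definition 1(b), applied to the entries of $G^k$ and their products, gives

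$$\langle G^k\xi\rangle_j=O(\eta),\qquad\langle G^k(\xi\xi^{\mathrm T}-C)(G^k)^{\mathrm T}\rangle_j=O(\eta). \tag{6}$$

Choose $k_0\ge1$ such that the recursion with constant strength $(\delta^2+4)/2$ has $\theta^k=0$ for $k\ge k_0$. Put $\eta_k=K_2^{1+\min(k,k_0)}\eta$, so that $\eta_{-1}=\eta$, and let

$$\mathsf r_{ij}^k=z_{ij}^k-(e_0e_0^{\mathrm T}+G_{ij}^k)\xi_i .$$

We prove by induction on $k$ that, for all $i$ and $j$,

$$|v_{ij}^k|,\ |z_{ij}^k|\le|\xi_i|+1,\qquad\max_{p\ge0}|e_p^{\mathrm T}\mathsf r_{ij}^k|\le K_1\eta, \tag{7}$$

$$|(M_j^k-\mathrm{Diag}\,\theta_j^k)_{pq}|\le\phi\,|\theta^k_{p,j}-\theta^k_{q,j}|+\eta_k\quad(p,q\ge1),\qquad\theta^k_{r+1,j}-\theta^k_{m-1,j}\le\eta_k . \tag{8}$$

We choose first $K_1$, then $K_2$, and then $\eta$, so small that $\eta_{k_0}\le\phi^{3/2}$ among other requirements. The implied constants in step 1 do not depend on $K_1$, and none depends on $K_2$. Assume (7) and (8) at all times before $k$.

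*Step 1: proof of (7).* For $k=0$ we have $v^0_{ij}=\xi_i$. For $k\ge1$, (7) gives $\tau_0^{k-1},\zeta_0^{k-1}=B+O(1)$, so $\theta_0^{k-1}=1-O(B^{-2})$. Lemma 3(b) and (6) yield

$$v_{ij}^k=(e_0e_0^{\mathrm T}+V_{ij}^k)\xi_i+\big[(e_0e_0^{\mathrm T}+M_j^{k-1})\mathsf r_{ij}^{k-1}+(P-M_j^{k-1})\langle\mathsf r^{k-1}\rangle_j\big]+O(\eta). \tag{9}$$

By (8), $M_j^{k-1}$ is within $O(\phi)$ of a diagonal matrix with entries in $[0,1]$. Each coordinate of the bracket thus has modulus at most $(1+O(\phi))K_1\eta$. In particular $|v_{ij}^k|\le|\xi_i|+1$.

All entries of $X_j^k$ and $Y_j$ are therefore at least a fixed positive multiple of $B$. The bound on $1-\psi$ turns (2) into $z^k=\mathcal Av^k+\nu\xi+O(\eta)$. Hence

$$|e_p^{\mathrm T}\mathsf r_{ij}^k|\le(1-\nu)(1+O(\phi))K_1\eta+O(\eta),$$

which proves (7) if $K_1$ is large.

*Step 2: the entries of $G^k$.* Let $E^l=G^l-\mathrm{Diag}\,b^l$. Then $E^0=0$ and, for $l<k$,

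$$E^{l+1}=\mathcal A\big[M^lE^l+(M^l-\mathrm{Diag}\,\theta^l)\,\mathrm{Diag}\,b^l\big].$$

Since $\mathcal A$ has mass $1-\nu$, we get $E^l=O(\phi)$ for $l\le k$. Consequently

$$|E^{l+1}_{pq}|\le\mathcal A\big[\theta_p^l|E^l_{pq}|+\phi\,|\theta^l_p-\theta^l_q|\,b^l_q\big]+O(\eta_l).$$

Both $\theta_p^l$ and $b_p^l$ are nonincreasing in $p$, so we also have the identity

$$|b_p^{l+1}-b_q^{l+1}|=\mathcal A\big[\theta_p^l|b_p^l-b_q^l|+|\theta_p^l-\theta_q^l|\,b_q^l\big].$$

Subtracting $\phi$ times this identity and iterating gives the first of the bounds

$$|E^k_{pq}|\le\phi\,|b_p^k-b_q^k|+O(\eta_{k-1}),\qquad b_{r+1}^k-b_{m-1}^k=O(\eta_{k-1}). \tag{10}$$

The second follows from the identity and (8).

*Step 3: the spectrum at time $k$.* We drop the indices $j$ and $k$. By lemma 3(a), (6) and (7), $S=\langle GCG^{\mathrm T}\rangle+O(\eta)$. Let $\Lambda_p=\langle C_{pp}b_p^2\rangle\ge\nu^2\delta^2$. By (10), $S_{pp}=\Lambda_p+O(\eta_{k-1})$, and for $p<q$,

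$$\begin{aligned}|S_{pq}|&\le\phi\,\big\langle(b_p-b_q)(C_{pp}b_p+C_{qq}b_q)\big\rangle+O(\eta_{k-1})\\&=\phi\,\big(\Lambda_p-\Lambda_q-\langle(C_{pp}-C_{qq})b_pb_q\rangle\big)+O(\eta_{k-1}).\end{aligned}$$

If $p\le r$, the last average is at least $\gamma_0=\nu^2\chi\min_{l\le r}(a_l-a_{l+1})>0$. The coefficient of $\phi$ is nonnegative, and the margin $\gamma_0\phi$ absorbs the error $O(\phi^{3/2})$. Thus

$$\Lambda_p-\Lambda_q\ge\gamma_0,\qquad|S_{pq}|\le\phi\,(\Lambda_p-\Lambda_q)\qquad(p\le r,\ p<q). \tag{11}$$

In particular $S=\mathrm{Diag}\,\Lambda+O(\phi)$, so $\zeta_p^2=\Lambda_p(1+O(\phi))$ for all $p\ge1$. First-order perturbation theory for separated eigenvalues [17] gives, up to sign,

$$u_p=e_p+\sum_{q\ne p}\frac{S_{pq}}{\Lambda_p-\Lambda_q}\,e_q+O(\eta)\qquad(p\le r). \tag{12}$$

The block of $S$ with $p,q>r$ is $\Lambda_{r+1}\mathrm{Id}+O(\eta_{k-1})$. Because of the gap in (11), the off-diagonal blocks move its eigenvalues by $O(\phi^2)$. Hence the numbers $\zeta_p$ with $p>r$ differ from one another by $O(\eta_{k-1})$.

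*Step 4: proof of (b) at time $k$.* We have

$$(\tau_p^k)^2=\langle C_{pp}(w_p^k)^2\rangle(1+O(\phi)).$$

For $k\ge1$ this follows from $\tau^k_p=\theta_p^{k-1}\zeta_p^{k-1}$. For $k=0$, lemma 3(a) applied to $Y_j$ gives the stronger estimate $(\tau_p^0)^2=\langle C_{pp}\rangle+O(\eta)$. Therefore $\tau_p\zeta_p=s\|w_p\|_j\|b_p\|_j$ for some $s$ in the range stated in (b).

If $(\tau_p+\varepsilon/\sqrt n)\zeta_p\le\nu$, then (3) and (5) both give zero. Otherwise $\tau_p\zeta_p\ge\nu-O(\eta)$, and the term $\varepsilon/\sqrt n$ changes $s$ by a factor $1+O(\eta)$.

*Step 5: proof of (8).* Let $\Delta=\theta_{r+1}-\theta_{m-1}$. The components $p>r$ have strengths at most $(\delta^2+4)/2$ up to time $k$, so $\Delta=0$ if $k\ge k_0$. If $k<k_0$, both $\zeta_p$ and $\tau_p$ vary by $O(\eta_{k-1})$ over $p>r$. Since $t\mapsto(1-\nu/t)_+$ is Lipschitz, $\Delta=O(\eta_{k-1})$. In both cases $\Delta+\eta=O(\eta_k/K_2)$.

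Insert (12) in

$$M=\theta_{r+1}P+\sum_{p\le r}(\theta_p-\theta_{r+1})u_pu_p^{\mathrm T}+O(\Delta).$$

For $p\le r$ and $p<q$ we obtain

$$M_{pq}=M_{qp}=(\theta_p-\theta_q)\frac{S_{pq}}{\Lambda_p-\Lambda_q}+O(\Delta+\eta).$$

All other entries of $M-\mathrm{Diag}\,\theta$ are $O(\Delta+\eta)$. By (11), this proves (8) for large $K_2$ and closes the induction.

Finally, $V^k=\mathrm{Diag}\,w^k+O(\phi)$, so (a) follows from (9). □

## 5. Analysis of the scalar recursion

### 5.1. Comparison with a static map

For a profile $\Theta\in[0,1]^{\mathbb Z^d}$, define

$$h_i=\frac{\rho}{1-(1-\rho)\bar\Theta_i}\in[\rho,1],\qquad\kappa_j=\frac{\langle h^2\rangle_j}{\rho},\qquad(T_s\Theta)_j=g(s\kappa_j).$$

The map $T_s$ is order preserving. It is a spatially coupled recursion of the kind studied in [11, 12], with a discontinuous update function. Let $\pi(t)=t/(1-\alpha+\alpha t)$. The array $w^*_{ij}=\Theta_jh_i$ satisfies

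$$(\mathcal Aw^*+\nu)_{ij}=(1-\alpha+\alpha\Theta_j)h_i,\qquad w^*=\pi(\Theta)(\mathcal Aw^*+\nu). \tag{13}$$

We call $\Theta$ an *$s$-subsolution* if $1/2\le\Theta_j\le(T_s\Theta)_j$ whenever $\Theta_j>0$.

**Lemma 5 (Comparison).** *The scalar recursion has the following properties.*

(a) *For $s<s'$ there is $k_*$, independent of $L$, such that the following holds. If all strengths are at most $s$ and $\theta^k\le\pi(\Theta)$ for $k\ge k_1$, then $\theta^k\le\pi(T_{s'}\Theta)$ for $k\ge k_1+k_*$.*

(b) *If $\Theta$ is an $s$-subsolution and all strengths on its support are at least $s$, then $\theta^k\ge\pi(\Theta)$ for all $k$.*

**Proof.** (a) Let $t=(s'/s)^{1/4}$. By (13), $w_{ij}^k\le\Theta_jh_i+(1-\nu)^{k-k_1}$. So after a bounded number of steps, $w_{ij}^k$ and $(1-\rho)\bar w_i^k+\rho$ are at most $th_i$ and remain so.

Fix $j$ and put $\sigma=t^2s\kappa_j$. Suppose that at such a time $w_{ij}^k\le\omega th_i$ on $W_j$, with $\omega\in[0,1]$. Then $b_{ij}^k\le(1-\alpha+\alpha\omega)th_i$, and (5) gives

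$$\theta_j^k\le\frac{F_{1-\alpha}(\omega,\sigma)}{1-\alpha+\alpha\omega},\qquad w_{ij}^{k+1}\le F_{1-\alpha}(\omega,\sigma)\,th_i. \tag{14}$$

Let $\sigma'$ be the integer power of $t$ in $[\sigma,t\sigma)$. Only finitely many values of $\sigma'$ occur, since $\rho\le\kappa_j\le1/\rho$. For each of them, the iterates of $F_{1-\alpha}(\cdot,\sigma')$ from 1 are at most $g(t\sigma')$ after finitely many steps. Indeed, they reach zero if $\sigma'<4$, and otherwise $g(\sigma')<g(t\sigma')$.

After a bounded time we may therefore take $\omega=g(t^2\sigma)=(T_{s'}\Theta)_j$. This value satisfies $F_{1-\alpha}(\omega,\sigma)\le\omega$. By (14), it remains admissible and $\theta_j^k\le\pi(\omega)$.

(b) Suppose that $w^k\ge w^*$, as is true for $k=0$. On the support of $\Theta$ we have $\Theta_j(1-\Theta_j)\ge1/(s\kappa_j)$. Hence (5) and (13) give

$$\theta_j^k\ge\frac{F_{1-\alpha}(\Theta_j,s\kappa_j)}{1-\alpha+\alpha\Theta_j}\ge\pi(\Theta_j).$$

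It follows that $w^{k+1}\ge w^*$. □

### 5.2. The potential

On $[0,1)$ define $U_s=\Gamma-sH$, where

$$\Gamma(t)=\begin{cases}4t,&t\le1/2,\\2+\log\dfrac t{1-t},&t\ge1/2,\end{cases}\qquad H(t)=\frac{\rho t}{1-(1-\rho)t}.$$

The function $\Gamma$ is continuously differentiable and $g(\Gamma'(t))=\max(t,1/2)$. The function $H$ is increasing and strictly convex, maps $[0,1]$ onto itself, and satisfies $H'(\bar\Theta_i)=h_i^2/\rho$. For the constant profile $\Theta=t$ we have $w^*=H(t)$.

**Lemma 6.** *Let $s_*$ be given by (1). If $s<s_*$, the unique minimizer of $U_s$ is $0$. If $s>s_*$, it is the point $t_s$ with $H(t_s)=g(s)$.*

**Proof.** The ratio $\Gamma/H$ decreases on $(0,1/2]$. For $t\ge1/2$, put $u=\rho t/(1-t)\ge\rho$. Then $H=u/(1+u)$, $\Gamma=2+\log(u/\rho)$ and

$$\frac{\mathrm d}{\mathrm du}\frac\Gamma H=\frac{u-1-\log(u/\rho)}{u^2}.$$

The numerator is negative on $[\rho,1]$ and increasing on $[1,\infty)$. It vanishes at $u_*$, because $1/\rho=1+\delta^2/\mu$. Thus $\min\Gamma/H=(1+u_*)^2/u_*=s_*$, which settles the case $s<s_*$.

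For $s>s_*$, the minimum of $U_s$ is negative and is attained at a critical point. This point is not in $(0,1/2)$, where $U_s$ is strictly concave. For $t\ge1/2$ we have $\mathrm dU_s/\mathrm du=1/u-s/(1+u)^2$. This expression has two reciprocal roots and is negative between them. The minimizer is therefore the larger root, where $H>1/2$ and $H(1-H)=1/s$. □

### 5.3. Survival and spreading

**Lemma 7.** *The following statements hold.*

(a) *Let $s>s_*$ and $\gamma>0$. There is $K$ such that, for every $L$, some $s$-subsolution supported in $\{|j|\le KL\}$ satisfies $H(\Theta_0)\ge g(s)-\gamma$.*

(b) *Let $s'<s_*$. There is $K$ such that, for $L\ge K$, if a profile $\Theta^0$ vanishes on $\{|j-i_0|\le KL\}$, then $T_{s'}^l\Theta^0$ vanishes on $\{|j-i_0|\le lL/K\}$ for every $l\ge1$.*

**Proof.** In case (b), choose $s\in(s',s_*)$. Let $Q=\{|j|\le K_3L\}$ and $Q^+=\bigcup_{j\in Q}W_j$. Minimize

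$$\mathcal E(\Theta)=\sum_{j\in Q}\Gamma(\Theta_j)-s\sum_{i\in Q^+}H(\bar\Theta_i)$$

over $[0,1)^Q$, with the values outside $Q$ fixed at 0 in case (a) and at 1 in case (b). A minimizer $\Theta$ exists because $\Gamma(t)\to\infty$ as $t\to1$. Its optimality conditions are

$$s\kappa_j\le\Gamma'(\Theta_j)\quad(j\in Q),\qquad\text{with equality if }\Theta_j>0. \tag{15}$$

Jensen's inequality gives

$$\mathcal E(\Theta)\ge\sum_{j\in Q}U_s(\Theta_j)-s|Q^+\setminus Q|.$$

The profile that equals the minimizer of $U_s$ throughout $Q$ has energy at most

$$|Q|\min U_s+s\,\#\{i\in Q:W_i\not\subset Q\}.$$

Both boundary terms are $O(s|Q|/K_3)$, uniformly in $L$. So some $j_0\in Q$ has $U_s(\Theta_{j_0})\le\min U_s+O(s/K_3)$. By lemma 6, $\Theta_{j_0}$ is as close to the minimizer of $U_s$ as we wish when $K_3$ is large.

(a) By (15), $(T_s\Theta)_j=\max(\Theta_j,1/2)$ on the support of $\Theta$. Replace $\Theta_j$ by this value there. Since $T_s$ is order preserving, the result is an $s$-subsolution. Translate $j_0$ to the origin.

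(b) Take $K_3$ so large that $\Theta_{j_0}<1/2$. For a lattice vector $z$ we have $|\bar\Theta_{i+z}-\bar\Theta_i|\le d|z|/L$, and hence

$$\kappa_{j+z}\le\Big(1+\frac{d|z|}{\beta L}\Big)^2\kappa_j .$$

Thus there is $\gamma_1>0$, independent of $L$, such that

$$s'\kappa_{j+z}<s\kappa_j\le\Gamma'(\Theta_j)\qquad(j\in Q,\ |z|\le\gamma_1L).$$

It follows that $(T_{s'}\Theta)_{j+z}$ is zero if $\Theta_j\le1/2$, and is at most $\Theta_j$ otherwise. The latter bound also holds for $j\notin Q$, where $\Theta_j=1$. In other words, $T_{s'}\Theta$ lies below every translate of $\Theta$ by a vector $z$ with $|z|\le\gamma_1L$, and it vanishes at $j_0+z$.

If $K\ge2K_3$, then $\Theta^0$ lies below the translate of $\Theta$ that takes $j_0$ to $i_0$. Applying the preceding statement $l$ times shows that $T_{s'}^l\Theta^0$ vanishes within distance $l\lfloor\gamma_1L\rfloor$ of $i_0$. This proves (b) for large $K$. □

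## 6. The locality threshold

### 6.1. The iterates of ARM

**Theorem 8.** *Fix the data of section 3.2 and $\gamma>0$. There are $\eta>0$ and $K$ with the following property. Let $K\le L\le N$ and $0<\varepsilon\le1$, and run ARM on an $\eta$-regular image. Then*

$$\Big|x_i^k-e_0e_0^{\mathrm T}y_i-\sum_{p\ge1}\bar w^k_{p,i}\,e_pe_p^{\mathrm T}y_i\Big|\le\gamma\,(1+|\xi_i|) \tag{16}$$

*for all $i$ and $k$. For $k\ge1$, the gain $\bar w^k_{p,i}$ vanishes exactly when every $X_j^k$ containing tile $i$ has rank at most $p$. For $k\ge K$ the following statements hold.*

(a) *If $s_p<4$, then $\bar w^k_{p,i}=0$ for all $i$.*

(b) *If $s_p>s_*$, then $|\bar w^k_{p,i}-g(s_p)|\le\gamma$ whenever $\mathrm{dist}(i,D)\ge KL$.*

(c) *If $4<s_p<s_*$, then $|\bar w^k_{p,i}-g(s_p)|\le\gamma$ whenever $\mathrm{dist}(i,D)\ge kL$, and in particular for all $i$ if $D$ is empty.*

(d) *If $\delta^2+\chi a_p<4<s_p<s_*$ and there is a spot of radius $KL$ at $i_0$, then $\bar w^k_{p,i}=0$ whenever $|i-i_0|\le kL/K$.*

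**Proof.** For each $p$ covered by the statements, choose $s^-<s_p<s^+$ in the same component of $(0,\infty)\setminus\{4,s_*\}$, with $|g(s^\pm)-g(s_p)|\le\gamma/2$. In case (d), also choose $s^\flat\in(\delta^2+\chi a_p,4)$.

Take $\eta$ small and $K\ge\max(m,\eta^{-2})$, so that proposition 4 applies. Averaging its part (a) over $j$ gives (16). Since $b_p^{k-1}\ge\nu$, the gain vanishes exactly when $\theta^{k-1}_{p,j}=0$ for all $j\in W_i$, which is the claim about ranks.

By proposition 4(b), all strengths of component $p$ are at most $s^+$. They are at least $s^-$ in windows that miss $D$, and in case (d) at most $s^\flat$ in windows inside the spot. Statements (a) and (c), and the upper bound in (b), follow by comparison with constant strengths and the finite speed of propagation.

For the lower bound in (b), take the subsolution of lemma 7(a) for $s^-$ and $\gamma/2$, and let $t$ be its value at the origin. Translate it to each $j\in W_i$. For large $K$, all windows centred in these supports miss $D$. Lemma 5(b) gives $\theta_j^k\ge\pi(t)$ for all $j\in W_i$ and all $k$. By (13) for the constant profile $t$ and induction,

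$$w_{ij}^k\ge H(t)\ge g(s_p)-\gamma\qquad(j\in W_i).$$

For (d), choose $s'\in(s^+,s_*)$ and let $K'$ be the constant of lemma 7(b). Let $\Theta^0$ be 0 on $\{|j-i_0|\le K'L\}$ and 1 elsewhere. The recursion with constant strength $s^\flat$ vanishes from a bounded time $k_1$ on. If $K\ge K'+k_1+1$, the finite speed of propagation gives $\theta^k\le\pi(\Theta^0)$ for $k\ge k_1$. By lemma 5(a),

$$\theta^k\le\pi(T_{s'}^l\Theta^0)\qquad(k\ge k_1+lk_*).$$

By lemma 7(b), the right side vanishes within distance $lL/K'$ of $i_0$. Enlarging $K$ proves (d). □

**Corollary 9.** *Suppose that $\delta^2+\chi a_p<4<s_p<s_*$ for some $p$, and let $0<\varepsilon\le1$. There is $K$ such that, for all sufficiently large $L$ and $B$, there are images $y,y'$ of arbitrarily large side $N$ with the following properties. They differ only in one cube of radius $KL$, by an amount independent of $N$. Their ARM iterates satisfy*

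$$\|x^k-x'^k\|_j\ge1\qquad\text{for every }j\text{ and every }k\ge K(1+N/L).$$

**Proof.** Take $\gamma$ small, and let $\eta$ and an integer $K$ be as in theorem 8. On a torus of side $(2K+2)L$, draw two images with the same signs and noise. The first has no defect, and the defect of the second is one spot of radius $KL$. By proposition 2(a), both are $\eta$-regular with positive probability when $L$ and $B$ are large.

Repeat the first image periodically to obtain $y$, and insert the spot in one copy to obtain $y'$. Every window of $y$ or $y'$ is a window of one of the two samples, so both images are $\eta$-regular.

By theorem 8(c), the $e_p$-coordinate of $x^k$ has norm $g(s_p)\sqrt{s_p}+O(\gamma+\eta)$ in each window. By theorem 8(d), that of $x'^k$ has norm $O(\gamma)$. Finally, $g(s_p)\sqrt{s_p}>1$. □

### 6.2. Stationary points of the model

Let $\nabla_j=X_j-R_j(x)+\mu\nabla f_j(X_j)$. We call a point *stationary* if $x$ is the average of the $X_j$ and each reduced SVD $X_j=U\Sigma V^{\mathrm T}$ satisfies

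$$\nabla_jV=-\lambda U(\Sigma+\varepsilon)^{-1},\qquad\nabla_j^{\mathrm T}U=-\lambda V(\Sigma+\varepsilon)^{-1}. \tag{17}$$

This is the first-order condition on the manifold of matrices with the rank of $X_j$, so every local minimizer of $\Phi$ satisfies it. It is stronger than [4, definition 3], which constrains only $U^{\mathrm T}\nabla_jV$.

Limit points of ARM are also stationary. Indeed, $X_j^{k+1}-X_j^k\to0$ by [4, theorem 8]. Pass to a subsequence along which the singular vectors of $Z_j^k$ converge, and use (3) with $\nabla_j=c(X_j-Z_j)$.

Fix any $K_0\ge2$. We say that a point is *near the data* if the columns $Be_0+v_{ij}$ of each $X_j$ satisfy $|v_{ij}|\le K_0(1+|\xi_i|)$.

**Theorem 10.** *Suppose that $\delta^2+\chi a_1<4<s_1<s_*$. There are $\eta>0$ and $K$, depending also on $K_0$, such that the following statements hold for every $\eta$-regular image with $K\le L\le N$ and $0<\varepsilon\le1$.*

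(a) *If $D$ is empty, some stationary point near the data has $\operatorname{rank}X_j\ge2$ for all $j$.*

(b) *If there is a spot of radius $KL$, every stationary point near the data has $\operatorname{rank}X_j=1$ for all $j$.*

**Proof.** As before, take $K\ge\max(m,\eta^{-2})$.

(a) All strengths of the first component exceed 4, so $w_1^k\ge1/2$ and $\tau_{1,j}^k$ stays bounded away from zero. By (7), any limit point of ARM has the required properties.

(b) Put $Z_j=X_j-\nabla_j/(1+\beta)$. Its columns are $Be_0+z_i+O(\eta)$, where $z_i=(1-\rho)\bar v_i+\rho\xi_i$. By (17), a singular pair of $X_j/\sqrt n$ with value $\tau>0$ is a singular pair of $Z_j/\sqrt n$ with value

$$\zeta=\tau+\frac{\rho}{\tau+\varepsilon/\sqrt n}.$$

Thus $X_j$ is obtained by multiplying the singular values of $Z_j$ by factors $\theta_p\in[0,1)$. The largest $\tau$ is $B+O(1)$, so $\theta_0=1-O(B^{-2})$ and lemma 3 applies. Every other nonzero factor satisfies $\theta_p(1-\theta_p)\zeta_p^2=\rho-O(\eta)$. Hence

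$$\Theta_j:=\|M_j\|\le g\big((1+O(\eta))\,\zeta_{1,j}^2/\rho\big). \tag{18}$$

We next bound $\zeta_{1,j}$ in terms of $\Theta$. For $f:\mathbb Z^d\to e_0^\perp$, let

$$(\mathcal Lf)_i=\frac1n\sum_{j\in W_i}\big[\langle f\rangle_j+M_j(f_i-\langle f\rangle_j)\big].$$

The bracket does not increase the $\ell^2$ norm on a window. By Jensen's inequality, $\mathcal L$ is nonexpansive in $\ell^2$, both on the lattice and on the torus. Its range of dependence is less than $L$. Lemma 3(b) gives

$$Pz=(1-\rho)\mathcal L(Pz)+\rho P\xi+O(\eta).$$

Let $G_i=\rho\,(P-(1-\rho)\bar M_i)^{-1}$ on $e_0^\perp$. Then $\|G_i\|\le h_i$, with $h$ computed from $\Theta$, and $G_i$ changes by $O(1/L)$ between adjacent tiles. So (6) holds for $G$, and $f=Pz-G\xi$ satisfies $f=(1-\rho)\mathcal Lf+O(\eta)$ pointwise. The Neumann series gives

$$\|f\|_j\le O(\eta)\sum_{l\ge0}(1-\rho)^l(2l+1)^{d/2}=O(\eta).$$

By lemma 3(a) and (6),

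$$\zeta_{1,j}^2\le\|\langle GCG^{\mathrm T}\rangle_j\|+O(\eta)\le\rho\kappa_j\max_{i\in W_j}(\delta^2+\chi_ia_1)+O(\eta).$$

Combine this with (18) and $\kappa_j\ge\rho$. For fixed $s'<s_*$ and $s^\flat<4$, we obtain $\Theta\le T_{s'}\Theta$ everywhere, and $\Theta_j\le(T_{s^\flat}\Theta)_j$ for windows inside the spot.

The iterates of $T_{s^\flat}$ on the constant profile 1 reach zero in finitely many steps. Otherwise they would decrease to some $t\ge1/2$ with $\Gamma'(t)=s^\flat H'(t)$. This means $(1+u)^2/u=s^\flat<4$, which is impossible. Each step has range less than $L$, so for large $K$ the profile $\Theta$ vanishes on the cube required by lemma 7(b). Since $\Theta\le T_{s'}^l\Theta$ for all $l$, that lemma gives $\Theta=0$. □

### 6.3. An example and two remarks

The parameter rule of [4] gives $\beta$ close to $1/2$. For $\beta=1/2$ we find $u_*\approx3.29$ and $s_*\approx5.59$. The 2D setting of [4, table 1] with $n=120$ corresponds to $\delta^2\approx1$ in our units.

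Take $\delta^2=1$, $a_1=4$ and $\chi=0.7$, with $L$ and $B$ large. Without a defect, the texture is kept with gain close to $g(5)\approx0.72$. Lowering its amplitude by about 16% in one sufficiently wide spot changes the gain to zero everywhere. By theorem 8(c) and (d), this takes a number of iterations of order $N/L$ in a large image. Stopping early leaves a hole in the texture whose radius grows linearly with the number of iterations.

The interval $(4,s_*)$ is never empty. From (1), $s_*-4\sim2/\beta$ as $\beta\to\infty$, and $s_*\sim\log(1/\beta)$ as $\beta\to0$. At fixed $\lambda/\mu$, enforcing the splitting constraint more tightly therefore widens the range of vulnerable components, provided the window is taken large for each $\beta$.

The effect is absent from the convex analogue. With a quadratic fidelity and the nuclear norm, the iteration is a $(1-\nu)$-contraction in the norm $(n^{-1}\sum_j\|X_j\|_F^2)^{1/2}$, and the data enter with weight $\nu$. Hence $\|x^k-x'^k\|_2\le\|y-y'\|_2$ for all $k$. In corollary 9, the ratio of these two norms grows at least like $N^{d/2}$.

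## 7. Conclusion

A bounded search window does not make the NLRR method local. For bright tiled images and large windows, ARM removes components of variance below 4 and responds locally to losses of contrast in components above $s_*$. Between these thresholds, the survival of a component can depend on data arbitrarily far away. When the strongest component lies in this range, the same is true of the existence of a textured stationary point near the data.

We have not estimated the constants $\eta$ and $K$ or tested the effect on clinical images. The theorems do not cover overlapping patches, groups selected from more than $n$ good matches, low signal-to-noise ratios, or the restarts in the two-stage scheme of [4].
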